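# Projected Densities beyond the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a posterior onto a constraint set gives the boundary of that set positive probability. Everink, Dong and Andersen showed that the oblique projection of a Gaussian onto a polyhedral set has, on every face, a density proportional to the original one. We extend this theorem to all multivariate Student and Pearson type II distributions, with explicit constants, by taking a square root in the objective that defines the projection. We also prove that the extension is maximal. Among smooth densities and smooth Bregman projections in dimension at least two, no other pair has this property, even if it is only required for halfspaces with finitely many generic normals. For linear inverse problems with unknown noise level and a conjugate prior, the result gives independent samples of the signal and the hyperparameter under any polyhedral constraint, at the cost of one convex problem per sample.

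## 1. Introduction

In many Bayesian problems the unknown $x\in\mathbb R^n$ belongs to a polyhedral set $C$, and some of the constraints are expected to be active. Truncating a posterior density $\pi$ to $C$ gives this event probability zero. Projecting samples of $\pi$ onto $C$ does put mass on the boundary, but the way this mass is spread over a face need not resemble $\pi$.

The Gaussian case is well understood. Following work on nonnegativity constraints [2, 3], Everink, Dong and Andersen [6] projected $x^\star\sim\mathcal N(\mu,\Sigma)$ in the norm $\|v\|_{\Sigma^{-1}}=(v^T\Sigma^{-1}v)^{1/2}$. Their main theorem says that on each face of $C$ the result has a density proportional to $\pi$. They later treated regularizers with polyhedral epigraph [7], again for Gaussians. Non-Gaussian distributions have been projected in [1] and passed through proximal maps in [14], without such a proportionality. Yet Gaussianity is lost as soon as the noise level is unknown, since the conjugate posterior of $x$ is then a Student distribution.

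The oblique projection solves a problem of the form

$$
z^\star=\operatorname*{argmin}_{z\in C}\ \{V(z)-z^Tw^\star\},\tag{1.1}
$$

where $V$ is quadratic and $w^\star$ is random. Neither depends on $C$, and the unconstrained solution has density $\pi$. In this paper we allow a general convex $V$ and determine when (1.1) is proportional to $\pi$ on all faces. We show that this holds for

$$
\pi(x)\propto\big(1+\kappa\|x-\mu\|_{\Sigma^{-1}}^2\big)^{-(n+1/\kappa)/2},\qquad V(x)=\frac1\kappa\Big(\sqrt{1+\kappa\|x-\mu\|_{\Sigma^{-1}}^2}-1\Big),
$$

with $\kappa$ of either sign, and that the theorem of [6] is the limiting case $\kappa=0$. We then show, without any symmetry or moment assumption, that there is no other smooth solution.

Several ingredients come from earlier work. Changing variables through optimality conditions is used in [6, 13]. The correspondence between Student and Pearson type II vectors in (2.4) below is known; see [8]. Ruben and Miles [12] singled out the same three families, among isotropic laws, by an independence property of random simplices. Square-root objectives are used to handle an unknown noise level in [5]. Our converse passes through the Maschke–Pick–Berwald characterization of quadrics [10], and we prove the case we need.

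Section 2 defines the projection and proves the decomposition theorem and its converse. Section 3 applies the decomposition to a hierarchical linear inverse problem. Two auxiliary lemmas are proved in Appendix A.

## 2. Projected non-Gaussian distributions

We first compute the densities on the faces for a general pair $(V,\pi)$, and then find the pairs for which they are proportional to $\pi$. Integrals over a face or a cone are taken with respect to Lebesgue measure on its affine hull, which is a unit mass in dimension zero.

### 2.1. Bregman projection of densities

**Assumption 2.1.** Let $n\ge2$ and let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex. The function $V\in C^2(\Omega)$ has a positive definite Hessian and is *steep*: $\|\nabla V(x)\|\to\infty$ whenever $x$ tends to a boundary point of $\Omega$. The random vector $x^\star\in\Omega$ has a positive continuous density $\pi$.

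Such a $V$ is of Legendre type. By [11, Theorem 26.5], the set $\Omega^*=\nabla V(\Omega)$ is open and convex, the convex conjugate $U=V^*$ is steep on $\Omega^*$, and $\nabla U=(\nabla V)^{-1}$. The vector $w^\star=\nabla V(x^\star)$ has the density $\rho$ given by

$$
\rho(\nabla V(x))\det\nabla^2V(x)=\pi(x),\tag{2.1}
$$

and we set $\rho=0$ outside $\Omega^*$.

**Definition 2.2.** Let $C$ be a closed convex set that meets $\Omega$. The *Bregman projection* of $x^\star$ onto $C$ is the minimizer $z^\star$ of $V(z)-z^T\nabla V(x^\star)$ over $C\cap\Omega$.

This minimizer exists and is unique [4, Theorem 3.12]. Writing $N_C$ for the normal cone, it is characterized by

$$
w^\star\in\nabla V(z^\star)+N_C(z^\star).\tag{2.2}
$$

The projection fixes the points of $C\cap\Omega$ and commutes with affine changes of coordinates. It does not change if $V$ is multiplied by a positive constant or an affine function is added to it. For $V=\frac12\|\cdot-\mu\|^2_{\Sigma^{-1}}$ it is the oblique projection.

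For a face $F$ of a polyhedral set, let $T_F$ be the linear space parallel to $F$. The normal cone is the same at all points of $\operatorname{relint}F$. We denote it by $N_F$; it spans $T_F^\perp$. For a symmetric matrix $M$, let $\det(M|_T)$ be the determinant of its quadratic form in an orthonormal basis of $T$.

**Lemma 2.3.** *Under Assumption 2.1, let $C$ be a polyhedral set that meets $\Omega$, and let $F$ be a face of $C$. For every Borel set $E\subseteq\Omega\cap\operatorname{relint}F$ we have $\mathbb P(z^\star\in E)=\int_E\pi_F(z)\,dz$, where*

$$
\pi_F(z)=\det\big(\nabla^2V(z)|_{T_F}\big)\int_{N_F}\rho(\nabla V(z)+v)\,dv.\tag{2.3}
$$

*Proof.* Consider $\Phi(z,v)=\nabla V(z)+v$ on $(\Omega\cap\operatorname{aff}F)\times T_F^\perp$. If $\Phi(z,v)=\Phi(z',v')$, then $(z-z')^T(\nabla V(z)-\nabla V(z'))=0$. Strict convexity gives $z=z'$, and then $v=v'$, so $\Phi$ is injective. With respect to $T_F\oplus T_F^\perp$, its derivative is block triangular with diagonal blocks $\nabla^2V(z)|_{T_F}$ and $I$. By (2.2), $z^\star\in E$ if and only if $w^\star\in\Phi(E\times N_F)$. The change of variables formula gives (2.3). ∎

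We call $(V,\pi)$ *face-proportional on $C$* if every face $F$ has a constant $c_F$ such that $\pi_F=c_F\pi$ almost everywhere on $\Omega\cap\operatorname{relint}F$.

### 2.2. Analytic examples

**Definition 2.4.** Let $\mu\in\mathbb R^n$, let $\Sigma$ be positive definite, and let $\kappa\in\mathbb R$ satisfy $1+(n-2)\kappa>0$. Put $Q(x)=1+\kappa\|x-\mu\|^2_{\Sigma^{-1}}$ and $\Omega=\{Q>0\}$. For $\kappa\ne0$, define on $\Omega$

$$
\pi_\kappa=Z^{-1}Q^{-(n+1/\kappa)/2},\qquad V_\kappa=(\sqrt Q-1)/\kappa,
$$

where $Z$ is the normalizing constant. For $\kappa=0$, let $\pi_0$ be the density of $\mathcal N(\mu,\Sigma)$ and let $V_0=\frac12\|\cdot-\mu\|^2_{\Sigma^{-1}}$.

For $\kappa=1/\nu>0$ this is the Student distribution with $\nu$ degrees of freedom, where $\nu$ is any positive number. For $\kappa<0$ we obtain the Pearson type II distributions. They are supported on an ellipsoid, and every exponent larger than $-1$ occurs. In particular, uniform distributions on ellipsoids are included.

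Suppose that $\mu=0$, $\Sigma=I$ and $\kappa\neq0$. Then

$$
\nabla V_\kappa(x)=Q^{-1/2}x,\qquad\nabla^2V_\kappa(x)=Q^{-1/2}\big(I-\kappa xx^T/Q\big).
$$

The Hessian has the eigenvalue $Q^{-3/2}$ along $x$ and $Q^{-1/2}$ on $x^\perp$. Hence Assumption 2.1 holds and $\det\nabla^2V_\kappa=Q^{-n/2-1}$. The gradient maps $\Omega$ onto $\{w:\kappa\|w\|^2<1\}$, and $1-\kappa\|\nabla V_\kappa\|^2=1/Q$. Therefore (2.1) gives

$$
\rho(w)=Z^{-1}\big(1-\kappa\|w\|^2\big)_+^{1/(2\kappa)-1},\tag{2.4}
$$

where $t_+^r$ means $t^r$ for $t>0$ and $0$ otherwise.

A halfspace shows why the square root is needed. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, let $C=\{t\le h\}$ and let $\kappa>0$. The oblique projection sends $(y,t)$ with $t>h$ to $(y,h)$. Its boundary density is $\int_h^\infty\pi_\kappa(y,t)\,dt$, and the ratio of this to $\pi_\kappa(y,h)$ grows like $\|y\|$. So the oblique projection is not face-proportional. By (2.2), the Bregman projection for $V_\kappa$ sends the same point to

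$$
\bigg(y\sqrt{\frac{1+\kappa h^2}{1+\kappa t^2}},\ h\bigg).
$$

The extra factor compensates for the dependence of the spread of $y$ on $t$.

### 2.3. Student and Pearson decomposition

The compensation is exact on faces of every dimension.

**Theorem 2.5.** *Let $(V_\kappa,\pi_\kappa)$ be as in Definition 2.4, and let $C$ be any polyhedral set that meets $\Omega$. Then $(V_\kappa,\pi_\kappa)$ is face-proportional on $C$, and every face that meets $\Omega$ carries positive probability on its relative interior.*

*In coordinates where $\mu=0$ and $\Sigma=I$, let $h$ be the point of $\operatorname{aff}F$ nearest to the origin. For $\kappa\ne0$ the constant is*

$$
c_F=(1+\kappa\|h\|^2)\int_{N_F}\big(1-\kappa(\|u\|^2+2h^Tu)\big)_+^{1/(2\kappa)-1}\,du,\tag{2.5}
$$

*and for $\kappa=0$ it is $\int_{N_F}\exp(-\frac12\|u\|^2-h^Tu)\,du$.*

*Proof.* Face-proportionality is affine invariant, so let $\mu=0$ and $\Sigma=I$. Write $z\in\Omega\cap\operatorname{relint}F$ as $z=y+h$, with $y\in T_F$ and $h\in T_F^\perp$. For $\kappa=0$ we have $\rho=\pi_0$ and $z^Tu=h^Tu$ for $u\in N_F$, so (2.3) gives the claim.

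Let $\kappa\ne0$. Put $k=\dim F$, $Q=Q(z)$ and $Q_h=1+\kappa\|h\|^2$, so that $Q=Q_h+\kappa\|y\|^2$. The determinant in (2.3) is

$$
\det\big(\nabla^2V_\kappa(z)|_{T_F}\big)=Q^{-k/2}\big(1-\kappa\|y\|^2/Q\big)=Q_h\,Q^{-k/2-1}.
$$

Since $N_F$ is a cone of dimension $n-k$, the substitution $v=Q^{-1/2}u$ preserves it and gives $dv=Q^{-(n-k)/2}du$. As $y$ is orthogonal to $h+u$,

$$
1-\kappa\|\nabla V_\kappa(z)+v\|^2=\frac{Q-\kappa\|y\|^2-\kappa\|h+u\|^2}{Q}=\frac{1-\kappa(\|u\|^2+2h^Tu)}{Q}.
$$

The last numerator does not depend on $y$. Inserting these identities and (2.4) into (2.3) yields

$$
\pi_F(z)=c_F\,Z^{-1}\,Q^{-k/2-1}\,Q^{-(n-k)/2}\,Q^{1-1/(2\kappa)}=c_F\,\pi_\kappa(z).
$$

For every $\kappa$, the integrand defining $c_F$ is positive near $u=0$, and $Q_h>0$, so $c_F>0$. If $F$ meets the open set $\Omega$, then so does $\operatorname{relint}F$, and $\pi_\kappa$ has a positive integral over the intersection. Hence $\operatorname{relint}F$ has positive probability, and $c_F$ is finite. ∎

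### 2.4. Converse of the decomposition

Call a set $\mathcal A$ of unit vectors *determining* if no nonzero homogeneous polynomial of degree six vanishes on it. Examples are a nonempty open subset of the sphere, a generic set of $\binom{n+5}{6}$ unit vectors, and any seven pairwise nonparallel unit vectors in the plane.

**Theorem 2.6.** *Under Assumption 2.1, let $V\in C^4(\Omega)$ and $\pi\in C^2(\Omega)$, and let $\mathcal A$ be determining. The following are equivalent.*

1. *$(V,\pi)$ is face-proportional on every polyhedral set that meets $\Omega$.*
2. *$(V,\pi)$ is face-proportional on every halfspace $\{a^Tx\le h\}$ with $a\in\mathcal A$ whose boundary meets $\Omega$.*
3. *For some $\mu,\Sigma,\kappa$ as in Definition 2.4, we have $\Omega=\{Q>0\}$ and $\pi=\pi_\kappa$, and $V$ is a positive multiple of $V_\kappa$ plus an affine function.*

*Proof.* Theorem 2.5 shows that 3 implies 1, and 1 clearly implies 2. Assume 2.

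We work on $\Omega^*$, where $U\in C^4$ and $\ell=\log\rho\in C^2$. Put $H=\nabla^2U$ and $x=\nabla U(w)$. Subscripts on $U$, on $\ell$ and on the function $s$ below denote derivatives, along either coordinates or fixed vectors. For example, $U_a=a^Tx$ and $U_{aa}=a^THa$. For $a\ne0$ define

$$
K(a)=\ell_aU_{aa}-U_{aaa},\qquad G(a)=K(a)/U_{aa}^2.
$$

Both are $C^1$ functions of $w$, and $\nabla$ denotes the gradient in $w$.

**Step 1: for $a\in\mathcal A$, the vector $\nabla G(a)$ is parallel to $Ha$.**

For a unit vector $a$ we have $\det(\nabla^2V|_{a^\perp})=\det(\nabla^2V)\,a^T(\nabla^2V)^{-1}a$. So by (2.1) and (2.3), the ratio of the boundary density to $\pi$ at $x$ is

$$
\frac{U_{aa}(w)\,\tau(w)}{\rho(w)},\qquad\text{where }\ \tau(w)=\int_0^\infty\rho(w+ta)\,dt.
$$

For each $h$ in the interval $J=\{a^Tx:x\in\Omega\}$, this ratio equals a constant $c(h)>0$ almost everywhere on $\Omega\cap\{a^Tx=h\}$. The function $c$ is measurable, because it is the Gaussian-weighted average of the ratio over that section. By Fubini's theorem, and since $\nabla V$ is a diffeomorphism,

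$$
\tau=c(U_a)\,\rho/U_{aa}\quad\text{almost everywhere on }\Omega^*.\tag{2.6}
$$

Call a chord of $\Omega^*$ parallel to $a$ *good* if $\tau$ is finite on it and (2.6) holds almost everywhere on it. Almost every chord is good. Along a good chord, $U_{aa}\tau/\rho$ is positive and $C^1$, and $U_a$ is a diffeomorphism onto an open subinterval of $J$. On that subinterval, $c$ therefore agrees almost everywhere with a positive $C^1$ function. These subintervals cover $J$, because good chords are dense and $U_{aa}>0$. After changing $c$ on a null set, we may assume that $c\in C^1(J)$ and that (2.6) holds everywhere on good chords.

Differentiating (2.6) along a good chord gives $-\rho=c'(U_a)\rho+c(U_a)\rho\,G(a)$. Hence

$$
G(a)=-\frac{1+c'(U_a)}{c(U_a)}
$$

on a dense subset of $\Omega^*$, and by continuity everywhere. Thus $G(a)$ is constant on the level sets of $U_a$, whose normal is $\nabla U_a=Ha\ne0$.

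**Step 2: an equation for the third derivatives of $U$.**

Fix $w$. The entries of

$$
Y(a)=U_{aa}^3\nabla G(a)=U_{aa}\nabla K(a)-2K(a)\nabla U_{aa}
$$

are homogeneous polynomials of degree five in $a$. The $2\times2$ minors of the matrix $[Y(a),\,Ha]$ have degree six and vanish on $\mathcal A$, so they vanish for all $a\in\mathbb C^n$. In particular, the conclusion of Step 1 holds for every real $a\ne0$.

Now let $a\in\mathbb C^n\setminus\{0\}$ satisfy $a^THa=0$. Since $Y(a)$ is a multiple of $Ha$, and $K(a)=-U_{aaa}$ for such $a$,

$$
0=a^TY(a)=-2K(a)U_{aaa}=2U_{aaa}^2.
$$

So the cubic form $U_{aaa}$ vanishes on the complex zero set of the quadratic form $U_{aa}$. The latter has rank $n\ge2$ and hence no repeated factor. By the Nullstellensatz, $U_{aaa}=3(\theta^Ta)U_{aa}$ for some vector $\theta=\theta(w)$, which is real. Polarization gives

$$
U_{ijk}=\theta_iU_{jk}+\theta_jU_{ik}+\theta_kU_{ij}.
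$$

Contracting with $H^{-1}$ in $j,k$ shows that $\nabla\log\det H=(n+2)\theta$. For the positive $C^2$ function $s=(\det H)^{-1/(n+2)}$, we therefore have $\theta=-\nabla s/s$ and

$$
sU_{ijk}+s_iU_{jk}+s_jU_{ik}+s_kU_{ij}=0.\tag{2.7}
$$

**Step 3: two vector fields that are affine in $x$.**

Differentiate (2.7) with respect to $w_l$, and subtract the same equation with $k$ and $l$ exchanged. This leaves

$$
s_{il}U_{jk}+s_{jl}U_{ik}=s_{ik}U_{jl}+s_{jk}U_{il}.
$$

Contracting with $H^{-1}$ in $j,k$ gives $n\nabla^2s=\operatorname{tr}(H^{-1}\nabla^2s)\,H$. By Lemma A.1 there are constants $\varphi\in\mathbb R$ and $p\in\mathbb R^n$ such that

$$
\nabla s=\varphi x+p.\tag{2.8}
$$

Next put $\eta=\nabla\ell-3\theta=\nabla\log(\rho s^3)$. Then $K(a)=(a^T\eta)U_{aa}$, so

$$
G(a)=\frac{a^T(s\eta)}{sU_{aa}}.
$$

Suppose that $u^THa=0$ at a given point. There $\partial_uG(a)=0$, and (2.7) gives $\partial_u(sU_{aa})=-2s_aU_{au}=0$. Hence $a^TD(s\eta)u=0$, where $D$ denotes the Jacobian matrix. It follows that every $u\ne0$ is an eigenvector of $H^{-1}D(s\eta)$, so $D(s\eta)$ is a scalar multiple of $H$. Lemma A.1 gives constants $\psi\in\mathbb R$ and $q\in\mathbb R^n$ such that

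$$
s\eta=\psi x+q.\tag{2.9}
$$

Both $D\eta$ and $D(s\eta)=sD\eta+\eta\nabla s^T$ are symmetric, so $\eta$ and $\nabla s$ are parallel. Thus $(\psi x+q)\wedge(\varphi x+p)=0$ on the open set $\Omega$. As $n\ge2$, this forces $\psi p=\varphi q$ and $q\wedge p=0$. If $(\varphi,p)\ne0$, then $(\psi,q)$ is a constant multiple of $(\varphi,p)$, and $\eta$ is the same multiple of $\nabla\log s$. Consequently,

$$
(\varphi,p)\ne0\quad\Longrightarrow\quad\rho\propto s^{2r}\ \text{ for some }r\in\mathbb R.\tag{2.10}
$$

**Step 4: the integrable solutions.**

*Case $\varphi=0$ and $p=0$.* Here $s$ is constant, so $U$ is quadratic by (2.7). Steepness gives $\Omega^*=\mathbb R^n$. By (2.9), $\nabla^2\ell=(\psi/s)H$, and integrability forces $\psi<0$. Hence $w^\star$ is Gaussian with covariance proportional to $H^{-1}$, and $x^\star$ is Gaussian with covariance proportional to $H$. Since $\nabla^2V=H^{-1}$, statement 3 holds with $\kappa=0$.

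*Case $\varphi=0$ and $p\ne0$.* Here $s$ is affine, and (2.7) says that all third derivatives of $sU$ vanish. So $U$ is a polynomial divided by $s$. By steepness, the boundary of $\Omega^*$ lies in $\{s=0\}$, and therefore $\Omega^*=\{s>0\}$. For $n\ge2$, no power of $s$ is integrable over this halfspace. This contradicts (2.10).

*Case $\varphi\ne0$.* By (2.8), $s-\varphi U$ is affine. Multiplying (2.7) by $2\varphi$ shows that all third derivatives of $s^2$ vanish. So $P=s^2$ is a polynomial of degree at most two, and $U$ equals $\sqrt P/\varphi$ plus an affine function. By steepness, $P$ vanishes on the boundary of $\Omega^*$, so $\Omega^*$ is a connected component of $\{P>0\}$. On it we have $\rho\propto P^r$ and

$$
2P\,\nabla^2P=4\varphi P^{3/2}H+\nabla P\,\nabla P^T.
$$

If $\varphi>0$, then $\nabla^2P$ is positive definite. If $\varphi<0$, then $\nabla^2P$ is negative definite on a hyperplane, and hence negative definite by Lemma A.2. With $\sigma=\operatorname{sign}\varphi$, we can write

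$$
P=P_0+\sigma\|w-w_0\|_M^2
$$

for a positive definite $M$. Moreover $P_0>0$. For $\sigma=-1$ this holds because $P$ takes positive values. For $\sigma=1$ it holds because the radial second derivative of $\sqrt P$ has the sign of $P_0$.

We now change coordinates affinely, rescale $V$ and add an affine function to it, so that $U=\sigma\sqrt{1+\sigma\|w\|^2}$ and $\rho\propto(1+\sigma\|w\|^2)^r$. Then

$$
\Omega=\{\sigma\|x\|^2<1\},\qquad V=-\sigma\sqrt{1-\sigma\|x\|^2},
$$

and (2.1) gives $\pi\propto(1-\sigma\|x\|^2)^e$ with $e=-r-n/2-1$. Integrability requires $e<-n/2$ if $\sigma=-1$, and $e>-1$ if $\sigma=1$. Define $\kappa$ by $1/\kappa=-2e-n$. Then $\kappa$ has sign $-\sigma$ and $1+(n-2)\kappa>0$. Statement 3 holds in these coordinates with $\mu=0$ and $\Sigma=|\kappa|I$. ∎

### 2.5. Constraints with few directions

Some condition on $\mathcal A$ is needed in Theorem 2.6. The next density is the conjugate posterior of the logarithms of independent Poisson rates. The scaling in the proof reflects the independence of sums and ratios of gamma variables [9].

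**Proposition 2.7.** *Let $\alpha_i,\beta_i>0$, $V(x)=\sum_i\beta_ie^{x_i}$ and $\pi(x)\propto\exp(\sum_i\alpha_ix_i-V(x))$ on $\mathbb R^n$. Then $(V,\pi)$ is face-proportional on every nonempty polyhedral set defined by bounds on coordinates $x_i$ and on differences $x_i-x_j$.*

*Proof.* Here $\rho(w)\propto\prod_iw_i^{\alpha_i-1}e^{-w_i}$ on the positive orthant. Put $x_0=0$, and regard the constraints that are active on $\operatorname{relint}F$ as edges of a graph on $\{0,\dots,n\}$. The space $T_F$ is spanned by the indicator vectors $\mathbf 1_B$ of the components $B$ that do not contain $0$. The cone $N_F$ is a product of cones, one for each component. The factor belonging to $B\not\ni0$ has dimension $|B|-1$ and satisfies $\sum_{i\in B}v_i=0$.

Let $w=\nabla V(z)$, and replace $z$ by $z+t\mathbf 1_B$ in the right-hand side of (2.3). The determinant is multiplied by $e^t$. Scaling the variables $v_i$, $i\in B$, by $e^t$ shows that the integral is multiplied by

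$$
\exp\Big(t(|B|-1)+t\sum_{i\in B}(\alpha_i-1)-(e^t-1)\sum_{i\in B}w_i\Big).
$$

The product of the two factors is $\pi(z+t\mathbf 1_B)/\pi(z)$. Hence $\pi_F/\pi$ is constant. ∎

In the plane, seven directions therefore force the family of Definition 2.4, while three do not.

## 3. Bayesian linear inverse problems with constraints

For a linear model with unknown noise level, Theorem 2.5 gives a decomposition that holds jointly in the signal and the hyperparameter.

### 3.1. Bayesian hierarchical model

Let $b=Ax+e$ with $A\in\mathbb R^{m\times n}$. Given $\lambda$, let $e\sim\mathcal N(0,\lambda^{-1}I)$ and $x\sim\mathcal N(0,(\gamma\lambda L^TL)^{-1})$ be independent, where $L\in\mathbb R^{n\times n}$ is invertible and $\gamma>0$ is fixed. Let $\lambda$ have a gamma distribution with shape $\alpha>0$ and rate $\beta>0$. Put

$$
B=\begin{bmatrix}A\\ \sqrt\gamma L\end{bmatrix},\qquad\bar b=\begin{bmatrix}b\\0\end{bmatrix},\qquad S(x)=2\beta+\|Bx-\bar b\|^2,\qquad\nu=m+2\alpha.
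$$

The unconstrained posterior and its marginal are

$$
\pi(x,\lambda\mid b)\propto\lambda^{(n+\nu)/2-1}e^{-\lambda S(x)/2},\qquad\pi(x\mid b)\propto S(x)^{-(n+\nu)/2}.\tag{3.1}
$$

### 3.2. A direct sampler

**Sampler 3.1.** Given a nonempty polyhedral set $C$:

1. Draw $\varepsilon\sim\mathcal N(0,I_{m+n})$ and $\xi\sim\chi^2_{2\alpha}$ independently, and put $R=\|\varepsilon\|^2+\xi$.
2. Compute $z^\star=\operatorname{argmin}_{z\in C}\{\sqrt{S(z)}-R^{-1/2}\varepsilon^TBz\}$.
3. Return $z^\star$ and $\lambda^\star=R/S(z^\star)$.

The second step is a second-order cone program, and setting it up requires no matrix factorization.

**Theorem 3.2.** *The minimizer in Sampler 3.1 exists and is unique almost surely. For every nonempty face $F$ of $C$, the pair $(z^\star,\lambda^\star)$ has density $c_F\,\pi(z,\lambda\mid b)$ on $\operatorname{relint}F\times(0,\infty)$, where $c_F>0$ depends on neither $z$ nor $\lambda$.*

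*Proof.* Put $M=B^TB$, $\mu=M^{-1}B^T\bar b$ and $S_0=S(\mu)>0$. Then $S(x)=S_0+\|x-\mu\|_M^2$. So $\pi(x\mid b)=\pi_\kappa(x)$ with $\kappa=1/\nu$ and $\Sigma=S_0M^{-1}/\nu$, and $\sqrt S$ is a positive multiple of $V_\kappa$ plus a constant.

The matrix $BM^{-1/2}$ has orthonormal columns. Hence $g=M^{-1/2}B^T\varepsilon$ is standard Gaussian, and $\zeta=R-\|g\|^2\sim\chi^2_\nu$ is independent of $g$. Therefore

$$
x^\star=\mu+\sqrt{S_0/\zeta}\;M^{-1/2}g
$$

has density $\pi_\kappa$. It satisfies $S(x^\star)=S_0R/\zeta$ and

$$
\nabla\sqrt S\,(x^\star)=R^{-1/2}M^{1/2}g=R^{-1/2}B^T\varepsilon.
$$

Thus $z^\star$ is the Bregman projection of $x^\star$. By Theorem 2.5 it has density $c_F\,\pi(z\mid b)$ on $\operatorname{relint}F$.

The variable $R=\|g\|^2+\zeta\sim\chi^2_{n+\nu}$ is independent of the pair $(g/\|g\|,\ \|g\|^2/R)$, and this pair determines $z^\star$. Given $z^\star=z$, the variable $\lambda^\star$ is therefore gamma distributed with shape $(n+\nu)/2$ and rate $S(z)/2$. By (3.1), this is $\pi(\lambda\mid z,b)$. Multiplying the two densities proves the claim. ∎

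The optimality condition for $z^\star$ can be written as

$$
-B^T\big(Bz^\star-\bar b-\varepsilon/\sqrt{\lambda^\star}\big)\in N_C(z^\star).
$$

So $z^\star$ also solves the perturbed least squares problem of [6], with a noise precision that is determined together with the solution through $\lambda^\star S(z^\star)=R$.

### 3.3. Constrained prior

Dividing by the likelihood, we find that the implicit prior on each face is proportional to the unconstrained joint prior of $(x,\lambda)$. As in the Gaussian case, the weights of the faces depend on the data.

The Gibbs sampler of [6] concerns a different model. It has two independent hyperparameters, and it normalizes the prior on each face separately for each value of the prior precision, which is why it is restricted to cones. Sampler 3.1 fixes the ratio $\gamma$ of the two precisions. In return, it produces independent samples and applies to every polyhedral set, including boxes.

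## 4. Conclusion

The face decomposition of projected Gaussians extends exactly to Student and Pearson type II distributions once the quadratic objective is replaced by a square root. For smooth densities and linearly perturbed smooth objectives, these three families are the only possibilities, and the density determines the projection. For restricted constraint directions there are further examples, such as Poisson posteriors under box and order constraints.

We have not determined whether the converse holds under Assumption 2.1 alone. The least number of directions that forces it in the plane is also open, and lies between four and seven.

## References

1. L. Astfalck, D. Sen, S. Patra, E. Cripps and D. Dunson, *Posterior projection for inference in constrained spaces*, arXiv:1812.05741.
2. J. M. Bardsley and C. Fox, *An MCMC method for uncertainty quantification in nonnegativity constrained inverse problems*, Inverse Probl. Sci. Eng. 20 (2012).
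3. J. M. Bardsley and P. C. Hansen, *MCMC algorithms for computational UQ of nonnegativity constrained linear inverse problems*, SIAM J. Sci. Comput. 42 (2020).
4. H. H. Bauschke and J. M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal. 4 (1997).
5. A. Belloni, V. Chernozhukov and L. Wang, *Square-root lasso: pivotal recovery of sparse signals via conic programming*, Biometrika 98 (2011).
6. J. M. Everink, Y. Dong and M. S. Andersen, *Bayesian inference with projected densities*, arXiv:2209.12481.
7. J. M. Everink, Y. Dong and M. S. Andersen, *Sparse Bayesian inference with regularized Gaussian distributions*, arXiv:2302.07012.
8. O. Johnson and C. Vignat, *Some results concerning maximum Rényi entropy distributions*, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007).
9. E. Lukacs, *A characterization of the gamma distribution*, Ann. Math. Statist. 26 (1955).
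10. K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, 1994.
11. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
12. H. Ruben and R. E. Miles, *A canonical decomposition of the probability measure of sets of isotropic random points in $\mathbb R^n$*, J. Multivariate Anal. 10 (1980).
13. X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor, *Selective sampling after solving a convex problem*, arXiv:1609.05609.
14. M. Xu, H. Zhou, Y. Hu and L. L. Duan, *Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality*, arXiv:2108.04851.

## Appendix A. Auxiliary proofs and computations

### A.1. Vector field lemma

**Lemma A.1.** *Under Assumption 2.1, let $X\in C^1(\Omega^*;\mathbb R^n)$ satisfy $DX=\chi\nabla^2U$ for a scalar function $\chi$. Then $\chi$ is constant and $X=\chi\nabla U+p$ for some $p\in\mathbb R^n$.*

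*Proof.* The Jacobian of $X\circ\nabla V$ is $(\chi\circ\nabla V)I$. On any open box in $\Omega$, the $i$th component of $X\circ\nabla V$ therefore depends only on $x_i$, and so does its derivative $\chi\circ\nabla V$. Taking $i=1$ and $i=2$ shows that $\chi$ is locally constant. Since $\Omega^*$ is connected, both $\chi$ and $X-\chi\nabla U$ are constant. ∎

### A.2. Integrals over quadrics

**Lemma A.2.** *Let $n\ge2$, and let $P$ be a polynomial of degree at most two on $\mathbb R^n$ whose Hessian is negative definite on some hyperplane. If $P^r$ is integrable over a connected component of $\{P>0\}$ for some $r\in\mathbb R$, then the Hessian of $P$ is negative definite.*

*Proof.* Completing squares gives affine coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $P=f(t)-\|y\|^2$ with $\deg f\le2$. The component has the form $\{t\in J,\ \|y\|^2<f(t)\}$, where $J$ is a component of $\{f>0\}$. The integral of $P^r$ over it is

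$$
\int_{\|y\|<1}(1-\|y\|^2)^r\,dy\ \int_Jf(t)^{r+(n-1)/2}\,dt.
$$

The first factor is finite only if $r>-1$, so the exponent of $f$ exceeds $-1/2$.

Suppose that the Hessian is not negative definite. Then $f$ is convex, so $J$ is unbounded. Towards an infinite end of $J$ we have $c_1\le f(t)\le c_2t^2$ with $c_1,c_2>0$. There the second integrand is at least a positive multiple of $1/|t|$, and the integral diverges. This is a contradiction. ∎
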